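# Plurisubharmonic H^∞ Optimization: Smooth Central Points and Partial Regularity of Nondegenerate Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual theory of H^∞ optimization due to Helton, Merino and Walker presupposes continuous solutions. We prove that, for every positive barrier parameter, their interior point equations have a C^∞, strictly feasible solution that minimizes the barrier functional over all of H^∞. The matrix valued performance must be smooth, coercive and plurisubharmonic, with a strictly plurisubharmonic logarithmic barrier. It need not be convex, and coercive frequency dependent linear matrix inequalities are included.

The optimum itself can be singular. We treat the worst case of a compact C² family of strictly plurisubharmonic performances. Every optimizer satisfying a constraint qualification is locally Hölder continuous off a closed set of frequencies of Hausdorff dimension less than one. This set is empty for convex or strictly star-shaped sublevel sets. In polynomial examples whose optimal sublevel sets are diffeomorphic to balls, its dimension comes arbitrarily close to one.

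## 0 Introduction

Worst case design in the frequency domain leads to the problem

$$\textbf{(OPT)}\qquad \gamma_*=\inf_{f\in H^\infty_N}\gamma(f),\qquad \gamma(f)=\operatorname*{ess\,sup}_{\zeta\in\partial D}\ \operatorname{maxeig}\Gamma(\zeta,f(\zeta)).$$

Helton, Merino and Walker [HMW] treat it as an infinite dimensional semidefinite program in which Γ is plurisubharmonic (psh) and possibly nonconvex. Their optimality conditions assume a continuous optimizer. Their algorithms assume dual functions in L². Their link between entropy and the interior point equations [HMW, Lemma 4.1] assumes a continuous maximum entropy solution. Compactness arguments, however, produce only bounded analytic functions. This article examines how much of the missing regularity holds.

Earlier results rest on special structure. Dym and Gohberg [DG] found the maximum entropy solution of the Nehari problem explicitly. For smooth scalar performance, optimizers are known to be smooth when N = 1 and the sublevel sets are smoothly bounded discs [HMa]. The same holds for strictly convex [Sl] and strictly hypoconvex [W1, W2] sublevel sets, by methods related to those of Lempert [L]. Poletsky [Po] derived Euler–Lagrange equations for bounded extremal discs without convexity.

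In §2 we show that the interior point equations have a smooth, strictly feasible solution for every ε > 0. We assume that Γ is smooth, coercive and psh, with a strictly psh barrier. All six test problems in [HMW, Table 1] qualify. In §3 we deduce that Newton path following works in function space for convex problems with a nondegenerate barrier. For nonconvex problems with a radial growth condition, we obtain a connected set of solutions joining any two values of ε.

In §4 and §5 we take ε = 0 and allow a compact family of plants, each with strictly psh performance. Under a constraint qualification, an optimizer is either Hölder continuous near a given frequency or has no radial limit there. The frequencies of the second kind form a set of dimension less than one. The examples of §6 show that this bound cannot be lowered, and that a continuous optimizer need not exist.

Both parts use an analytic function made by pairing the dual variable with f′. It plays the role of the Hopf differential of a harmonic map, and for Lempert's discs the corresponding pairing is constant. We show that its imaginary part is bounded by the dual function, while its real part controls the oscillation of f.

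We do not bound the number of Newton steps as ε → 0. Nor do we decide whether discontinuity can survive all small perturbations of Γ.

# Part I. The Interior Point Equations

## 1 Recollections about Analytic Functions

### 1.1 Notation

The letters ζ, η denote points of the circle ∂D, w a point of D, and z a point of Cᴺ. Integrals over ∂D use normalized arc length. We write a·b = Σaⱼbⱼ and ∂Γ = (∂Γ/∂zⱼ)ⱼ. A subscript θ means differentiation in the frequency ζ = e^{iθ}.

The space A_N is the vector valued disc algebra, and H¹₀ consists of the H¹ functions vanishing at 0. Standard facts about Hardy spaces are in [G]. The letters c, C denote positive constants, and ≈ means comparable up to such constants.

Put I(ζ,t) = {η : |η−ζ| ≤ t}. For 0 ≤ r < 1 let y = 1−r and f_r(w) = f(rw). Let P_rφ(ζ) be the Poisson integral of φ at rζ. For f ∈ H^∞_N define

$$v_r(\zeta)=\frac{P_r|f|^2-|f_r|^2}{1-r^2}(\zeta)=\min_{p\in C^N}\int\frac{|f(\eta)-p|^2}{|\eta-r\zeta|^2},\qquad b=1+\sup_r v_r .$$

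The minimum is attained at p = f_r(ζ). The function b is lower semicontinuous, and is a variant of the local Dirichlet integral of [RS].

For s ≤ r ≤ 1 we have |η−rζ| ≤ 2|η−sζ|. Hence v_s ≤ 4v_r for s ≤ r < 1, and liminf v_r ≥ (b−1)/4. If Φ − c|z|² is psh on a ball containing the range of f, then

$$\Phi(f_r)\le P_r[\Phi(f)]-c\,y\,v_r. \tag{1}$$

### 1.2 Five lemmas

These are proved in the Appendix.

**Lemma 1.1** *If b(ζ) < ∞, then the radial limit f(ζ) exists, |f_r(ζ)−f(ζ)|² = o(y), and*

$$\int\frac{|f(\eta)-f(\zeta)|^2}{|\eta-\zeta|^2}\le b(\zeta),\qquad |f(w)-f(\zeta)|^2\le b(\zeta)\frac{|w-\zeta|^2}{1-|w|^2}.$$

*Consequently f is continuous on each closed set {b ≤ B}, and t|f′((1−t)ζ)|² ≤ C b(η) whenever η ∈ I(ζ,t).*

**Lemma 1.2** *If Φ(ζ,z) is C², then X_r(ζ) = P_r[Φ(ζ,f(·)) − Φ(·,f(·))](ζ) satisfies |X_r| ≤ Cy log(2+v_r).*

**Lemma 1.3** *Let F ∈ H¹ have radial limit 0 at ζ, and let τ be real. Suppose that*

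$$A=\int|\operatorname{Re}F(\eta)+\tau\operatorname{Im}(\eta\bar\zeta)|\,|\eta-\zeta|^{-2}<\infty .$$

*Then −F(rζ)/y is bounded in modulus by 4A+|τ|, and converges to a limit with imaginary part τ.*

For a positive function λ put

$$\mathcal E(\lambda)=\iint\Big(\frac{\lambda(\zeta)}{\lambda(\eta)}+\frac{\lambda(\eta)}{\lambda(\zeta)}-2\Big)|\zeta-\eta|^{-2}.$$

**Lemma 1.4** *Let λ be bounded away from zero, with 𝓔(λ) finite. If ∫λ ≤ 1, then ‖λ‖_p ≤ exp(Cp𝓔(λ)) for 1 ≤ p < ∞. If ∫λ = 1, then ∫λ log λ ≤ Cδ𝓔(λ) + 1/δ for every δ > 0.*

**Lemma 1.5** *Let p₀ be a polynomial of degree k without zeros on ∂D, and let 0 < β < 1. Suppose that p₀F ∈ H¹, F ≢ 0 and |arg F| ≤ βπ/2 a.e. Then on ∂D*

$$F=|p/p_0|^2\,O,$$

*where p is a polynomial of degree at most k and O^{±1} ∈ H^s for all s < 1/β.*

*Moreover, for each ζ there are at most k numbers dⱼ ≥ 0 and a positive function ω such that, for 0 < t′ ≤ t ≤ 1,*

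$$\operatorname*{mean}_{I(\zeta,t)}|F|\approx\omega(t)\prod_j(t+d_j)^2,\qquad \Big(\frac{t'}{2t}\Big)^\beta\le\frac{\omega(t')}{\omega(t)}\le\Big(\frac{2t}{t'}\Big)^\beta .$$

*The constants depend only on p₀ and β.*

We also use **Chirka's theorem** [C]. Suppose a map is holomorphic on one side of an arc of ∂D, is continuous up to the arc, and sends the arc into a C^∞ totally real submanifold. Then it is C^∞ up to the arc.

## 2 Central Points

### 2.1 The barrier problem

Let Γ take Hermitian n×n values. For v ∈ Cᴺ put L(v) = Σ (∂²Γ/∂zⱼ∂z̄ₖ) vⱼv̄ₖ.

**Definition 1** *A* performance function *is a C^∞ function Γ on ∂D×Cᴺ with the following properties.*

*a. L(v) ≥ 0 for all v.*

*b. For v ≠ 0, the matrices L(v) and ∂Γ·v are never both zero.*

*c. maxeig Γ → ∞ uniformly as |z| → ∞, and ‖Γ‖ ≤ C(C + maxeig Γ).*

*It is* strict *if L(v) > 0 for all v ≠ 0.*

With S = γI − Γ > 0, the Levi form of −log det S is

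$$\operatorname{tr}\big(S^{-1}L(v)\big)+\|S^{-1/2}(\partial\Gamma\cdot v)S^{-1/2}\|_{HS}^2 .$$

Thus (b) says that the barrier is strictly psh. The second half of (c) is automatic if Γ ≥ 0. If Γ is affine in z and z̄, the first half of (c) implies all the other conditions.

The barrier problem is

$$\textbf{(BAR}_\varepsilon\textbf{)}\qquad\text{minimize }\ J_\varepsilon(\gamma,f)=\gamma-\varepsilon\int\log\det S,\qquad S=\gamma I-\Gamma(\cdot,f)\ge0,$$

over γ ∈ R and f ∈ H^∞_N. A *central point* is a pair (γ,f) with f ∈ A_N and S > 0 everywhere on ∂D that solves the interior point equations of [HMW, §4]:

$$\textbf{(PDEQ}_\varepsilon\textbf{)}\qquad S\Psi=\varepsilon I,\qquad g:=\operatorname{tr}\big(\Psi\,\partial\Gamma(\cdot,f)\big)\in H^1_0,\qquad\int\operatorname{tr}\Psi=1 .$$

### 2.2 Main theorem on central points

**Theorem 1** *Let Γ be a performance function.*

1. *For every ε > 0, some minimizer of (BAR_ε) is a central point. If Γ is strict, every minimizer is one.*
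2. *At every central point, f and Ψ are C^∞ on ∂D.*
3. *Central points with ε ≥ ε₀ > 0 and γ ≤ γ₀ satisfy ‖f‖_{C^{1/3}} ≤ C and S ≥ I/C.*

*Fix a ball containing all the sets {z : Γ(ζ,z) ≤ γ₀I}. Apart from n, N, ε₀ and γ₀, the constant C depends only on the radius of this ball, the C² norm of Γ there, and the minimum there of tr L(v) + ‖∂Γ·v‖² over unit vectors v.*

**Proof.** Put Ψ = εS⁻¹, λ = tr Ψ and

$$\mathcal B(A,B)=\operatorname{tr}A^{-1}B-n-\log\det A^{-1}B\ge0,\qquad e(\zeta)=\int\frac{\mathcal B(S(\zeta),S(\eta))}{|\eta-\zeta|^2}.$$

The sum 𝓑(A,B) + 𝓑(B,A) equals Σ(μ+1/μ−2), taken over the eigenvalues μ of A⁻¹B. The ratio tr A⁻¹/tr B⁻¹ lies between the extreme eigenvalues. Therefore

$$\mathcal E(\lambda)\le2\int e. \tag{2}$$

Call (γ,f) a *weak solution* if f ∈ H^∞_N, S > 0 a.e., (PDEQ_ε) holds, and ∫(e+λb) < ∞.

*Step 1: for strict Γ, minimizers exist and are weak solutions.* Apply (1) to ⟨Γ(ζ,·)u,u⟩ for each unit vector u, and absorb the error given by Lemma 1.2. This yields

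$$S_r:=(\gamma+Cy)I-\Gamma(\cdot,f_r)\ \ge\ P_rS+c\,y\,v_rI. \tag{3}$$

By concavity of log det,

$$J_\varepsilon(\gamma+Cy,f_r)\le J_\varepsilon(\gamma,f)+Cy. \tag{4}$$

By (c), a minimizing sequence is bounded in R×H^∞_N. Take a subsequence converging locally uniformly in D. Pass to the limit in (4) with r fixed, and then let r → 1. Fatou's lemma shows that the limit is a minimizer.

Let (γ,f) be any minimizer. Increasing γ and using monotone convergence gives ∫λ ≤ 1. Comparison with (γ+Cy, f_r) gives

$$\varepsilon\int\big[\log\det(P_rS+cyv_rI)-P_r\log\det S\big]\le Cy .$$

At ζ, the integrand is the sum of the two nonnegative terms

$$\log\det\big(I+cyv_r(P_rS)^{-1}\big)\qquad\text{and}\qquad P_r\big[\mathcal B(P_rS(\zeta),S(\cdot))\big](\zeta).$$

Almost everywhere, P_rS → S and yv_r → 0. Dividing by y and applying Fatou's lemma gives ∫(e+λb) < ∞. By (2) and Lemma 1.4, S⁻¹ lies in L^p for every p < ∞.

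Now S_r⁻¹ ≤ (P_rS)⁻¹ ≤ P_r(S⁻¹). So S_r⁻¹ is bounded in L⁴ and is uniformly O(y^{−1/4}). For a real number a and a polynomial h, the two points

$$(\gamma+Cy,f_r)\pm\sqrt y\,(a,h)$$

are therefore feasible when y is small. The second order terms in the expansion of J_ε about (γ+Cy, f_r) are O(y). By (4) and minimality, the derivative of J_ε there in the direction (a,h) is O(√y).

Since S_r⁻¹ → S⁻¹ a.e. with a bound in L⁴, we may pass to the limit and obtain

$$a\Big(1-\int\lambda\Big)+2\operatorname{Re}\int g\cdot h=0 .$$

This gives (PDEQ_ε).

*Step 2: the function q.* In this step and the next, Γ need not be strict, and (γ,f) is a weak solution with ε ≥ ε₀ and γ ≤ γ₀. Constants have only the dependence stated in the theorem. Since S ≤ CI, we have Ψ ≥ cI and ε ≤ C.

Choose ℓ ∈ H² with 2 Re ℓ = log det S, and set

$$q_r=\frac2y\big[g\cdot(f-f_r)+\varepsilon(\ell-\ell_r)\big]\in H^1_0 .$$

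For a.e. ζ we have q_r(ζ) = −F(rζ)/y, where

$$F(w)=2g(\zeta)\cdot(f(w)-f(\zeta))+2\varepsilon(\ell(w)-\ell(\zeta)).$$

Put τ = tr(ΨΓ_θ(·,f)). Taylor expansion of tr Ψ(ζ)Γ about (ζ,f(ζ)) gives

$$\operatorname{Re}F(\eta)+\tau(\zeta)\operatorname{Im}(\eta\bar\zeta)=-\varepsilon\mathcal B(S(\zeta),S(\eta))+\lambda(\zeta)\,O\big(|\eta-\zeta|^2+|f(\eta)-f(\zeta)|^2\big).$$

By Lemmas 1.1 and 1.3, q_r converges a.e. and is dominated by C(e+λb). Its limit q thus belongs to H¹₀, and Im q = τ.

To estimate Re q, put Y_r = P_r[Γ(ζ,f(·))](ζ) − Γ(ζ,f_r(ζ)). This matrix is nonnegative by (a). Since |f_r(ζ)−f(ζ)|² = o(y),

$$-\operatorname{Re}F(r\zeta)=\varepsilon P_r[\mathcal B(S(\zeta),S(\cdot))](\zeta)+\operatorname{tr}\Psi Y_r-\operatorname{tr}\Psi X_r+o(y), \tag{5}$$

where X_r is the matrix of Lemma 1.2 for Φ = Γ.

For large K, the function

$$z\mapsto\|\Gamma(\zeta,z)-\Gamma(\zeta,f(\zeta))\|_{HS}^2+K\operatorname{tr}\Gamma(\zeta,z)$$

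has Levi form at least tr L(v) + 2‖∂Γ·v‖² ≥ c|v|². Apply (1) to it. Strong convexity of −log det gives ‖A−B‖² ≤ C𝓑(A,B) for bounded positive matrices, so

$$yv_r\le C\big(y+P_r[\mathcal B(S(\zeta),S(\cdot))](\zeta)+\operatorname{tr}Y_r\big).$$

Insert this in (5), divide by y and let r → 1. The result is Re q ≥ c(e+b) − Cλ log(2+b). For every δ > 0 we have λ log(2+b) ≤ δb + C_δλ log(2+λ). Hence

$$\operatorname{Re}q\ge c(e+b)-C\lambda\log(2+\lambda),\qquad|\operatorname{Im}q|\le C\lambda. \tag{6}$$

*Step 3: the estimates.* Integrate (6), using q(0) = 0. By (2) and the second part of Lemma 1.4,

$$\int e\le C+C\int\lambda\log\lambda\le C+\frac C\delta+C\delta\int e .$$

Taking δ small gives ∫e ≤ C. The first part of Lemma 1.4 then gives ‖λ‖₄ ≤ C. By (6) and the M. Riesz theorem, ‖q‖₃ ≤ C and ‖b‖₃ ≤ C.

Each arc I(ζ,t) thus contains a point where b ≤ Ct^{−1/3}. Lemma 1.1 gives |f′((1−t)ζ)| ≤ Ct^{−2/3}, and hence ‖f‖_{C^{1/3}} ≤ C.

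Suppose the least eigenvalue of S is at most μ at some point, with μ > 0 small. It is then at most 2μ on an arc of length cμ³. So c/μ ≤ ‖λ‖₄⁴ ≤ C. It follows that S ≥ I/C, and every weak solution is a central point.

*Step 4: smoothness.* At a central point g is continuous, so it belongs to A_N. Put B = −ε log det(γI−Γ). The disc w ↦ (w,f(w),g(w)) has its boundary in the manifold {(ζ,z,∂B(ζ,z))}. This manifold is totally real because the Levi form of B is nondegenerate. Chirka's theorem gives assertion 2. Smooth central points are weak solutions, so Step 3 gives assertion 3.

*Step 5: general Γ.* The functions Γ + δ|z|²I, 0 < δ ≤ 1, are strict. Let (γ_δ,f_δ) minimize their barrier problems. For any competitor (γ,f) for Γ, the pair (γ+δ‖f‖²_∞, f) shows that the perturbed minimum is at most J_ε(γ,f) + δ‖f‖²_∞.

So γ_δ is bounded, and assertion 3 holds uniformly in δ. As δ → 0, a subsequence converges uniformly to a central point for Γ. The same comparison shows that this point minimizes J_ε. □

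**Corollary 1** *Let (γ_ε,f_ε) minimize (BAR_ε). As ε → 0 we have γ_ε → γ_\*, and every locally uniform cluster point of f_ε solves (OPT). The infimum in (OPT) is unchanged if f is restricted to A_N.*

**Proof.** For t > 0, the minimum of J_ε is at most γ_\* + 2t − nε log t. By (c), it is at least γ_ε − nε log(C+C|γ_ε|). So γ_ε → γ_\*. By (a) and Lemma 1.2,

$$\Gamma(\cdot,(f_\varepsilon)_r)\le\big(\gamma_\varepsilon+Cy\log(2+C/y)\big)I .$$

Let ε → 0 and then r → 1. The last assertion follows by choosing f_ε smooth. □

## 3 Path Following in Function Space

Let A^{1/4} = A_N ∩ C^{1/4}, and let Π be the orthogonal projection onto H². Central points are the zeros of

$$\mathcal T(\varepsilon,\gamma,f)=\Big(1-\int\operatorname{tr}\Psi,\ \Pi\bar g\Big)\in R\times A^{1/4}.$$

This map is smooth on the open set where S > 0. It is the system solved by the algorithm of [HMW, §4.3].

At a zero, its differential in (γ,f) is, up to finite rank, h ↦ Π(Ah) + Π(A′h̄). By Theorem 1 the matrices A and A′ are smooth, and A is positive definite. The Toeplitz term is Fredholm of index zero, and the Hankel term is compact. So the differential is Fredholm of index zero. Its kernel lies in the null space of the Hessian of J_ε.

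**Corollary 2** *Let the performance function Γ be matrix convex in z. Suppose −log det(γI−Γ) has a positive definite Hessian in (γ,z). Then the following hold.*

1. *For each ε there is exactly one central point. It depends smoothly on ε, and γ_ε − γ_\* ≤ nε.*
2. *Newton's method for 𝒯 converges quadratically from a ball about this point. The radius is uniform for ε in compact subsets of (0,∞).*
3. *For every γ > γ_\*, the maximizer of the entropy ∫log det(γI−Γ(·,f)) over H^∞_N is C^∞ and strictly feasible.*

**Proof.** A central point minimizes the strictly convex functional J_ε, so it is unique. The differential of 𝒯 is injective there, hence invertible. The implicit function theorem and the Newton–Kantorovich theorem therefore apply.

For any f̃, convexity gives tr ΨΓ(·,f̃) ≥ tr ΨΓ(·,f) + 2 Re g·(f̃−f). Integration yields γ(f̃) ≥ γ_ε − nε.

Finally, γ_ε → ∞ as ε → ∞, since a bound on γ bounds ε. So γ_ε takes every value above γ_\*, and f_ε is the unique entropy maximizer at that level. □

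The Hessian condition holds whenever Γ is convex and of degree at most two in z and z̄. Indeed, a null direction (a,v) gives Γ(ζ,z+tv) = Γ(ζ,z) + taI for all real t. By (c) this forces v = 0 and a = 0.

**Corollary 3** *Let Γ ≥ 0 be a performance function such that the Hermitian part of z·∂Γ is at least cΓ − CI. For any 0 < ε₁ < ε₂ there is a compact connected set of zeros of 𝒯 that meets both ε = ε₁ and ε = ε₂.*

**Proof.** At a central point,

$$0=\operatorname{Re}\int g\cdot f\ge c(\gamma-n\varepsilon)-C .$$

This bounds γ, uniformly along the homotopy tΓ + (1−t)|z|²I. By Theorem 1, the zeros with t ∈ [0,1] and ε ∈ [ε₁,ε₂] form a compact set.

A smooth Fredholm map of index zero with a compact zero set has a degree modulo 2. This degree is invariant under Fredholm homotopies with a compact zero set [Sm]. Here it equals 1, by Corollary 2 at t = 0.

Suppose no component of the zero set at t = 1 joined the two levels. Then some relatively open and closed part of that set would contain all zeros at ε₁ and none at ε₂. Its degree would be both 1 and 0. □

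# Part II. Plant Uncertainty

## 4 The Problem

Let 𝒫 be a compact metric space. Let Γ̃(ζ,α,z) be a real function on ∂D×𝒫×Cᴺ that is strictly psh in z. Assume that Γ̃ and its derivatives of order at most two in (ζ,z) are jointly continuous. We consider

$$\textbf{(UNCOPT)}\qquad\text{minimize }\ \gamma(f)=\operatorname*{ess\,sup}_\zeta\ \max_{\alpha\in\mathcal P}\tilde\Gamma(\zeta,\alpha,f(\zeta))\quad\text{over } H^\infty_N .$$

A strict matrix valued performance is the case Γ̃ = ⟨Γα,α⟩ with |α| = 1.

Call f a *local solution* if, for some δ > 0, we have γ(f_r+h) ≥ γ(f) whenever 1−δ < r < 1, h ∈ A_N and ‖h‖_∞ < δ. Global minimizers, local minimizers in the H² norm, and local minimizers in A_N all qualify. In this part we write γ_\* = γ(f).

Let K be the essential range of ζ ↦ (ζ,f(ζ)). A triple (ζ,α,z) is *active* if (ζ,z) ∈ K and Γ̃(ζ,α,z) = γ_\*.

**Definition 2** *A local solution is* nondegenerate *if for each (ζ,z) ∈ K there is a vector v such that Re ∂Γ̃(ζ,α,z)·v > 0 for all active triples (ζ,α,z).*

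For a single plant this is the nonvanishing gradient hypothesis of [HMW, Corollary 2]. Some such condition is needed. For Γ = |z|² + 4 − |1−ζ|², every function (1−w)h(w) with ‖h‖_∞ ≤ 1 is optimal.

**Theorem 2** *Let f be a nondegenerate local solution of (UNCOPT).*

1. *We have max_α Γ̃(·,α,f) = γ_\* a.e. There are a function λ > 0 with ∫λ = 1, lying in L^p for some p > 1, and probability measures ν_ζ on the active values of α, such that*
$$g:=\lambda\int\partial\tilde\Gamma(\cdot,\alpha,f)\,d\nu_\zeta(\alpha)\in H^1_0 .$$
2. *There is a closed set Σ ⊂ ∂D of Hausdorff dimension less than one such that f is Hölder continuous up to the boundary near each point outside Σ. For ζ ∈ Σ we have liminf_{r→1} (1−r)|f′(rζ)| > 0, so f has no radial limit at ζ.*
3. *Suppose a holomorphic map X: Cᴺ → Cᴺ satisfies Re ∂Γ̃·X > 0 at all active triples with ζ = ζ₀. Then ζ₀ ∉ Σ.*
4. *If 𝒫 is a single point and Γ̃ is C^∞, then f is C^∞ off Σ, and λ ∈ L^p for all p < ∞.*

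**Corollary 4** *In Theorem 2, suppose each set {z : max_α Γ̃(ζ,α,z) ≤ γ_\*} is convex or strictly star-shaped. The latter means that Re ∂Γ̃·(z−z₀) > 0 at the active triples, for some z₀ = z₀(ζ). Then f is Hölder continuous on the closed disc.*

**Proof.** Take X = z − z₀. In the convex case nondegeneracy provides an interior point z₀, and every active gradient is a nonzero outer normal. □

**Remark 4.1** Suppose the performance is unchanged under (ζ,z) ↦ (ζ̄,z̄). Then Theorems 1 and 2 also hold when f is required to have real Fourier coefficients, as in [HMW]. Dilation preserves this symmetry. In §2 the function g inherits it, so symmetric test functions suffice. In §5.1 one can symmetrize h by convexity.

## 5 Proof of Theorem 2

Put ρ = Γ̃ − γ_\*. Constants may now depend on f. Nondegeneracy and a partition of unity give a locally Lipschitz vector field m(ζ,z) with

$$\operatorname{Re}\,m\cdot\partial\rho\ge1\quad\text{at all active triples.} \tag{7}$$

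### 5.1 A dual measure of finite energy

Define the continuous function

$$e_r(\zeta,\alpha)=v_r(\zeta)+\int\frac{-\rho(\eta,\alpha,f(\eta))}{|\eta-r\zeta|^2}.$$

It is nonnegative, and e_s ≤ 4e_r for s ≤ r. As in (3),

$$\rho(\zeta,\alpha,f_r(\zeta))\le y\,\big(C-c\,e_r(\zeta,\alpha)\big). \tag{8}$$

For h ∈ A_N consider a convex model of the kind used in [HMW, §6]:

$$Q_h=\rho(\zeta,\alpha,f_r)+2\operatorname{Re}\,\partial\rho(\zeta,\alpha,f_r)\cdot h+M_0|h|^2 .$$

Suppose Q_h < 0 everywhere. Then ‖h‖_∞ ≤ C/√M₀, and for large M₀ we get ρ(ζ,α,f_r+h) ≤ Q_h < 0. This contradicts local optimality when r is near 1.

The continuous functions that dominate some Q_h thus form a convex set containing no negative function. The Hahn–Banach theorem gives a probability measure Λ_r on ∂D×𝒫 with ∫Q_h dΛ_r ≥ 0 for all h. Taking h = 0 and using (8), we get

$$0\le\int\rho(\zeta,\alpha,f_r)\,d\Lambda_r\le Cy,\qquad\int e_r\,d\Lambda_r\le C .$$

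Replacing h by ±√y h and ±i√y h gives ∫∂ρ(ζ,α,f_r)·h dΛ_r = O(√y).

Let Λ be a weak limit of Λ_r along a sequence r → 1. Then ∫e_s dΛ ≤ C for every s. By Fatou's lemma,

$$\int\Big[b(\zeta)+\int\frac{-\rho(\eta,\alpha,f(\eta))}{|\eta-\zeta|^2}\Big]\,d\Lambda(\zeta,\alpha)<\infty. \tag{9}$$

By Lemma 1.1, f(ζ) exists and (ζ,f(ζ)) ∈ K for Λ-almost every point.

For t ≤ r we have (1−t²)|f′(tζ)|² ≤ v_t ≤ 4v_r. Hence |f_r−f_s|² ≤ C(1−s)v_r for s ≤ r. We may therefore replace f_r by f_s in the integrals above, with an error O(√(1−s)). Let r → 1 and then s → 1. We obtain

$$\int\rho(\zeta,\alpha,f)\,d\Lambda=0,\qquad\int\partial\rho(\zeta,\alpha,f)\cdot h\,d\Lambda=0\quad(h\in A_N).$$

Since ρ ≤ 0 over K, the measure Λ is carried by active triples.

Disintegrate Λ into its marginal Λ̄ on ∂D and probability measures ν_ζ. Put n(ζ) = ∫∂ρ dν_ζ. By (7), |n| ≈ 1. The F. and M. Riesz theorem shows that nΛ̄ has a density g ∈ H¹₀. Hence Λ̄ has a density λ ≈ |g|, which is positive a.e. because g ≢ 0. This proves assertion 1 except for the exponent p.

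### 5.2 The function q

Repeat Step 2 of §2.2 with F(w) = 2g(ζ)·(f(w)−f(ζ)) and τ = λ∫ρ_θ dν_ζ. Taylor's formula now reads

$$\operatorname{Re}F(\eta)+\tau(\zeta)\operatorname{Im}(\eta\bar\zeta)=\lambda(\zeta)\Big[\int\rho(\eta,\alpha,f(\eta))\,d\nu_\zeta+O\big(|\eta-\zeta|^2+|f(\eta)-f(\zeta)|^2\big)\Big].$$

By (9) and Lemma 1.3, the functions 2g·(f−f_r)/y converge in H¹. Their limit is q(w) = 2w g(w)·f′(w), and Im q = τ on ∂D. Also

$$-\operatorname{Re}F(r\zeta)=-\lambda(\zeta)\int\rho(\zeta,\alpha,f_r(\zeta))\,d\nu_\zeta+o(y).$$

So (8) gives Re q ≥ λ(cb−C). Thus there is a real function T with

$$q=\lambda\,(T+O(1)),\qquad T\ge cb\quad\text{a.e.} \tag{10}$$

### 5.3 Normalizing the dual function

Put a = m(·,f)·n. Then Re a ≥ 1 and |a| ≤ C, so |arg a| ≤ θ₀ < π/2.

Take δ small. The function m(·,f) is continuous on the closed set E = {b ≤ δ⁻²}. Choose a trigonometric polynomial m₀ that is within δ of it on E and is bounded independently of δ. Define

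$$W=m_0\cdot g+\delta q .$$

On E, (10) gives W/λ = a + δT + O(δ). Off E the error is O(1), but there δT ≥ c/δ. Therefore

$$W=\lambda\,(a+\delta T)\,(1+O(\delta))\quad\text{a.e.} \tag{11}$$

The argument of a+δT lies between 0 and arg a. So W and λa/W both have arguments of modulus at most θ₀ + O(δ). Fix δ so that this bound is less than π/2.

Apply Lemma 1.5 to W, with p₀ a power of w. It gives λ ≤ C|W| ∈ L^p for some p > 1, which completes assertion 1. It also shows that W is a rational function times an outer function.

Let p₁ be a polynomial whose zeros are the zeros of W in D, and put

$$G=g/W,\qquad u=|G|\ \text{ on }\partial D .$$

By (11), almost everywhere,

$$u\,b\le C,\qquad\operatorname{Re}\,m(\cdot,f)\cdot G\ge c\,u. \tag{12}$$

The function p₁G is in the Smirnov class and has bounded boundary values, so it is bounded. Dividing the definition of W by W gives

$$1=m_0\cdot G+2\delta\,w\,G\cdot f'\quad\text{in }D. \tag{13}$$

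### 5.4 Comparison of three scales

For ζ ∈ ∂D, let M(t) be the mean of u on I(ζ,t), and put κ(ζ,t) = M(t)/t.

Fix 0 < s ≤ 1 and let w₀ = (1−s)ζ. By Lemma 1.1,

$$|m(\eta,f(\eta))-m(\zeta,f(w_0))|^2\le C\,b(\eta)\,|\eta-w_0|^2/s .$$

Use the inequality x ≤ c/2 + Cx² together with (12). For a large constant C₁, independent of ζ and s, the function

$$F(\eta)=m(\zeta,f(w_0))\cdot G(\eta)+C_1|\eta-w_0|^2/s$$

then satisfies

$$\operatorname{Re}F\approx|F|\approx u+|\eta-w_0|^2/s\quad\text{a.e.}$$

Moreover ηp₁(η)F(η) belongs to H^∞. Lemma 1.5 therefore gives

$$\Phi(t):=M(t)+s+t^2/s\ \approx\ \omega(t)\prod_j(t+d_j)^2. \tag{14}$$

The exponent β < 1, the bound on the number of factors, and the constants do not depend on ζ or s.

*Claim.* For sufficiently large L, if Lt ≤ 1 and κ(ζ,t) ≥ max(L, κ(ζ,Lt)), then κ(ζ,t/L) ≥ 2κ(ζ,t).

To prove it, take s = t. The hypotheses give Φ(Lt) ≤ 3LM(t) ≤ 3LΦ(t). If some dⱼ ≤ t, then (14) gives Φ(Lt) ≥ cL^{2−β}Φ(t), which is impossible for large L.

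So every dⱼ exceeds t, and (14) gives Φ(t/L) ≥ cL^{−β}M(t). On the other hand, Φ(t/L) ≤ M(t/L) + 2M(t)/L. Hence

$$\kappa(\zeta,t/L)\ge(cL^{1-\beta}-2)\,\kappa(\zeta,t),$$

which proves the claim.

### 5.5 The singular set

Fix such an L with L ≥ ‖u‖_∞, and define the closed set

$$\Sigma=\{\zeta:\ \kappa(\zeta,L^{-j})\le L\ \text{ for all }j\ge0\}.$$

*Points outside Σ.* Such a point has a neighborhood on which κ(ζ,L^{−j}) > L for one fixed j. For each ζ in it, the claim applies at the first index where κ exceeds L, and then at all later indices.

Thus κ(ζ,t) ≥ ct^{−σ} on the neighborhood for small t, where σ = log 2/log L. By (12), I(ζ,t) contains a point where b ≤ C/M(t). Lemma 1.1 gives |f′((1−t)ζ)| ≤ Ct^{σ/2−1}. So f is Hölder continuous there, with exponent σ/2.

*Points of Σ.* Here κ(ζ,t) ≤ C for all t. Put w = (1−t)ζ with t small, and let φ(η) = u(η)/|η−w|. Summing over dyadic arcs about ζ shows that the Poisson integral of φ at w is at most C. The Poisson integral of log|η−w| at w is log(1−|w|²).

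Use the subharmonicity of log|p₁G|. Apply Jensen's inequality on I(ζ,t), and the bound log φ ≤ φ on its complement. This gives

$$|G(w)|\le C\,t\,\kappa(\zeta,t)^{\mu}, \tag{15}$$

where μ ∈ [c,1] is the harmonic measure of I(ζ,t) at w.

In particular |G(w)| ≤ Ct, so (13) gives t|f′(w)| ≥ c. This excludes a radial limit, by Lindelöf's theorem and Cauchy's estimate. Conversely |f′(w)| ≤ C/t, so (13) gives |G(w)| ≥ ct. By (15),

$$M(t)\approx t\qquad\text{uniformly for }\zeta\in\Sigma\text{ and small }t. \tag{16}$$

*Dimension.* Let ζ ∈ Σ, and suppose every point of I(ζ,t) is within δ₁t of Σ. Then C/δ₁ arcs of radius 3δ₁t centered on Σ cover I(ζ,t). By (16), the integral of u over each is at most Cδ₁²t². Thus M(t) ≤ Cδ₁t, which contradicts (16) for small δ₁.

So every short arc contains a subarc of proportional length that misses Σ. Repeated subdivision into k equal parts, for a large fixed k, then covers Σ by C(k−1)^j arcs of length Ck^{−j}. The dimension of Σ is therefore less than one, and assertion 2 is proved.

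### 5.6 Assertions 3 and 4

The set Σ consists exactly of the points without a radial limit, so it does not depend on the choice of m.

For assertion 3, rescale X and choose m = X for ζ near ζ₀. By (12), for large C₁ the function F = X(f)·G + C₁|η−ζ₀|² satisfies

$$\operatorname{Re}F\approx|F|\approx u+|\eta-\zeta_0|^2 .$$

Apply Lemma 1.5 at ζ₀. If some dⱼ = 0, then M(t) ≤ Ct^{2−β}. Otherwise M(t) + t² ≥ ct^β. Both alternatives contradict (16), so ζ₀ ∉ Σ.

For assertion 4, take m equal to the conjugate of ∂ρ divided by |∂ρ|² near K. Then a = 1, and (11) gives arg W = O(δ). Since δ is arbitrarily small, λ lies in every L^p with p < ∞.

Let ζ₀ ∉ Σ. Near ζ₀ the function n = ∂ρ(·,f) is continuous. After a linear change of coordinates, |arg n₁| ≤ π/5 on an arc about ζ₀. Let O be an outer function whose argument is arg n₁ on this arc and zero elsewhere.

Then g₁/O belongs to H¹ and is real on the arc. It therefore continues analytically across the arc, in the form (w−ζ₀)^k R(w) with R(ζ₀) ≠ 0. The functions gⱼ/((w−ζ₀)^k O) are in the Smirnov class and have continuous boundary values Rnⱼ/n₁ near ζ₀. So the ratios gⱼ/g₁ are holomorphic near ζ₀ in D and continuous up to the boundary.

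The map (w, f, g₂/g₁, …, g_N/g₁) sends a smaller arc into

$$\{(\zeta,z,\rho_{z_2}/\rho_{z_1},\dots,\rho_{z_N}/\rho_{z_1}):\ \rho(\zeta,z)=0\}.$$

This manifold is totally real, as in [We] and [W1, Lemma 1]. Indeed, a complex tangent vector has no ζ component. Its z component is a null vector of the Levi form on the complex tangent space of {ρ(ζ,·) = 0}, and so vanishes. Chirka's theorem completes the proof. □

## 6 An Example with No Continuous Optimizer

**Theorem 3** *For each d < 1 there is a strict, real symmetric, polynomial performance function Γ ≥ 0, with n = 1 and N = 2, that has the following properties.*

1. *The sets {z : Γ(ζ,z) ≤ γ_\*} are smoothly bounded and diffeomorphic to a closed ball.*
2. *(OPT) has exactly one solution in H^∞₂, and it is nondegenerate.*
3. *The singular set Σ of this solution is a Cantor set of dimension greater than d.*

**Proof.** On C², with coordinates (x,u), put

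$$P=x^2-1,\qquad t=uP-1,\qquad k(t)=|1-t|^2+12|t|^2\ge\tfrac12,$$

$$R=|x|^2+k(t)|u|^2+A(\operatorname{Im}t)^2,\qquad A\ge0 .$$

The function R is proper. It is strictly psh because (x, u(1−t), ut) is an immersion.

*The sublevel sets.* We first show that the critical values of R are bounded independently of A. If |uP| > 2, then R increases under the scaling u ↦ su, so there is no critical point.

Suppose |uP| ≤ 2. The vector field P∂_x − 2xu∂_u annihilates t. At a critical point it gives x̄P = 2kx|u|². So either x = 0, or |P| = 2k|u|² and |u|³ ≤ 2. In both cases (x,u) lies in a fixed compact set. The derivative under scaling then bounds A(Im t)² as well.

For c above all critical values, the sets {R ≤ c} are smoothly bounded and mutually diffeomorphic. They are balls by Milnor's argument [M]. By curve selection, the gradients of R and |x|²+|u|² never point in opposite directions far from the origin. A flow increasing both functions then carries a large round ball onto a sublevel set.

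*The performance.* Put h(x) = |x|² + |P(x)|⁻² and Ω = {h < c}. For large c this is a smoothly bounded disc with two holes, and it contains 0. Let φ: D → Ω be the universal covering with φ(0) = 0 and φ′(0) = a > 0. Define

$$\Gamma(\zeta,z)=R(a\zeta+\zeta^2z_1,\ -1+\zeta z_2).$$

Functions f with γ(f) ≤ c correspond to holomorphic discs (x,u) in {R ≤ c} with x(0) = 0, x′(0) = a and u(0) = −1. One such disc is (φ, 1/P(φ)). Its boundary values lie on {R = c} a.e., because φ has boundary values in ∂Ω a.e. We show that it is the only one when A is large.

*Uniqueness.* For |t| ≤ 1/2,

$$k(t)|u|^2=\frac{|1-t^2|^2+12|t|^2|1+t|^2}{|P|^2}\ge\frac{1+|t|^2}{|P|^2}.$$

Along any such disc we therefore have

$$h(x)\le c-|t|^2/(c+1)^2\qquad\text{wherever }|t|\le1/2. \tag{17}$$

Since x is an open map, it sends {|t| < 1/2} into Ω. On that set let ϑ be the norm of x′ with respect to the hyperbolic metrics of D and Ω.

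Suppose |t(w)| = 1/3. Since |Im t| ≤ √(c/A), we have 1/6 < |t| < 1/2 on a hyperbolic disc about w whose radius tends to infinity with A. By (17), x maps that disc into a fixed compact subset of Ω. For large A this forces ϑ(w) < 1, for all such discs and points. Otherwise normal families would give a covering map of Ω with relatively compact image.

Now apply Ahlfors' argument [A] on D₁ = {|t| < 1/3}. Define ϑ_r ≤ ϑ by using the hyperbolic metric of the disc |w| < r in the source. On the boundary of D₁ ∩ {|w| < r} we have ϑ_r < 1. At a positive interior maximum, Δ log ϑ_r is a positive multiple of ϑ_r² − 1, so ϑ_r ≤ 1. Hence ϑ ≤ 1 on D₁.

But 0 ∈ D₁ and ϑ(0) = 1. The strong maximum principle gives ϑ ≡ 1 near 0, so x = φ. Then ϑ ≡ 1, so |t| never equals 1/3, and D₁ = D. By (17), t has boundary values zero a.e. Thus t ≡ 0 and u = 1/P(φ).

This proves uniqueness and γ_\* = c. The solution is nondegenerate because c is a regular value of R.

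*The singular set.* The set Σ is the set of discontinuities of φ. This is the limit set of its covering group, a Fuchsian Schottky group of rank two, and so is a Cantor set.

Let s be its dimension. By [Pa, Su], the bottom of the spectrum of Ω in curvature −1 is 1/4 if s ≤ 1/2, and is s(1−s) otherwise. It remains to show that the bottom of the spectrum tends to zero as c → ∞.

The domains Ω exhaust C∖{±1}. Points have zero capacity, so there are compactly supported functions on C∖{±1} that equal 1 on |x| ≤ 1/2 and have arbitrarily small Dirichlet integral. By the Schwarz lemma, the hyperbolic area of that disc in Ω is bounded below. The Rayleigh quotients thus tend to zero, and s → 1. □

In these examples every central point is smooth, by Theorem 1. By Corollary 1, the barrier minimizers converge inside D to a function that is discontinuous on Σ.

## 7 References

[A] L. V. Ahlfors. An extension of Schwarz's lemma. Trans. Amer. Math. Soc. 43 (1938).

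[C] E. M. Chirka. Regularity of the boundaries of analytic sets. Mat. Sb. 117 (1982).

[DG] H. Dym and I. Gohberg. A maximum entropy principle for contractive interpolants. J. Funct. Anal. 65 (1986).

[G] J. B. Garnett. Bounded Analytic Functions. Academic Press, 1981.

[HMa] J. W. Helton and D. E. Marshall. Frequency domain design and analytic selections. Indiana Univ. Math. J. 39 (1990).

[HMW] J. W. Helton, O. Merino and T. E. Walker. H^∞ optimization with plant uncertainty and semidefinite programming. Int. J. Robust Nonlinear Control 8 (1998).

[HS] H. Helson and D. Sarason. Past and future. Math. Scand. 21 (1967).

[L] L. Lempert. La métrique de Kobayashi et la représentation des domaines sur la boule. Bull. Soc. Math. France 109 (1981).

[M] J. Milnor. Singular Points of Complex Hypersurfaces. Princeton University Press, 1968.

[NN] J. Neuwirth and D. J. Newman. Positive H^{1/2} functions are constants. Proc. Amer. Math. Soc. 18 (1967).

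[Pa] S. J. Patterson. The limit set of a Fuchsian group. Acta Math. 136 (1976).

[Po] E. A. Poletsky. The Euler–Lagrange equations for extremal holomorphic mappings of the unit disk. Michigan Math. J. 30 (1983).

[RS] S. Richter and C. Sundberg. A formula for the local Dirichlet integral. Michigan Math. J. 38 (1991).

[Sl] Z. Slodkowski. Polynomial hulls with convex fibers and complex geodesics. J. Funct. Anal. 94 (1990).

[Sm] S. Smale. An infinite dimensional version of Sard's theorem. Amer. J. Math. 87 (1965).

[Su] D. Sullivan. Related aspects of positivity in Riemannian geometry. J. Differential Geom. 25 (1987).

[We] S. M. Webster. On the reflection principle in several complex variables. Proc. Amer. Math. Soc. 71 (1978).

[W1] M. A. Whittlesey. Polynomial hulls and H^∞ control for a hypoconvex constraint. arXiv:math/0001039.

[W2] M. A. Whittlesey. Polynomial hulls and an optimization problem. arXiv:math/0407023.

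# Part III. Appendix

## 8 Proofs of the Lemmas

**Proof of Lemma 1.1.** Composing f with a disc automorphism and applying Bessel's inequality gives (1−r²)|f′(rζ)|² ≤ v_r(ζ). So the radial limit exists, and Fatou's lemma gives the integral bound.

The function (f(w)−f(ζ))/(w−ζ) is in the Smirnov class and has boundary values in L². It therefore lies in H², with squared norm at most b(ζ). The growth estimates for H² functions give the pointwise bound and the o(y) statement.

For continuity on {b ≤ B}, compare f(ζ) and f(ζ′) with f((1−|ζ−ζ′|)ζ). The bound on f′ is Cauchy's estimate for f − f(η) on the disc of radius t/2 about (1−t)ζ. □

**Proof of Lemma 1.2.** We have

$$\Phi(\eta,z)-\Phi(\zeta,z)=\Phi_\theta(\zeta,z)\operatorname{Im}(\eta\bar\zeta)+O(|\eta-\zeta|^2).$$

At rζ, the Poisson means of Im(ηζ̄) and |η−ζ|² are 0 and 2y. Subtracting Φ_θ(ζ,f_r(ζ)) from Φ_θ(ζ,f(η)) therefore gives

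$$|X_r|\le Cy+Cy\int\frac{|f(\eta)-f_r(\zeta)|}{|\eta-r\zeta|}.$$

On the arc |η−ζ| ≤ 1/(2+v_r), the integral is at most C by the Cauchy–Schwarz inequality. On the rest of the circle it is at most C log(2+v_r), since f is bounded. □

**Proof of Lemma 1.3.** This is a form of the Julia–Carathéodory lemma. Put F₁(w) = F(w) − iτ(wζ̄−1), so that Re F₁ = Re F + τ Im(ηζ̄) on ∂D. Subtract the Herglotz representations of F₁ at rζ and sζ, and let s → 1. This gives

$$\frac{F_1(r\zeta)}{y}=-\int\frac{2\eta\zeta\,\operatorname{Re}F_1(\eta)}{(\eta-r\zeta)(\eta-\zeta)} .$$

The right side has modulus at most 4A. Its limit as r → 1 is real, because ηζ/(η−ζ)² = −|η−ζ|⁻². Finally, −F(rζ)/y = −F₁(rζ)/y + iτ. □

**Proof of Lemma 1.4.** The Lebedev–Milin inequality states that

$$\log\int e^\phi\le\int\phi+C\iint\frac{|\phi(\zeta)-\phi(\eta)|^2}{|\zeta-\eta|^2}.$$

Apply it to φ = p log λ, using ∫log λ ≤ 0 and (log x)² ≤ x+1/x−2. This gives the first assertion.

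For the second, let I run over the dyadic arcs. Let m_I = ∫_I λ, and let θ_I m_I be the mass of the lighter half of I. Telescoping the entropies of the dyadic averages of λ gives

$$\int\lambda\log\lambda\le\sum_Im_I\big[\theta_I\log2\theta_I+(1-\theta_I)\log2(1-\theta_I)\big]\le\sum_Im_I(1-2\theta_I)^2 .$$

Put a_I = (mean_I λ)(mean_I λ⁻¹) − 1. This is half the mean over I×I of λ(ζ)/λ(η) + λ(η)/λ(ζ) − 2. The sum of |I|⁻² over the dyadic arcs containing both ζ and η is at most C|ζ−η|⁻². Hence Σa_I ≤ C𝓔(λ).

Jensen's inequality on each half of I gives a_I ≥ (1−2θ_I)²/(4θ_I(1−θ_I)). So the arcs with θ_I m_I ≤ δ contribute at most 4δΣa_I to the sum above.

Every other arc has two halves of mass greater than δ. Any j such arcs yield j+1 disjoint arcs of mass greater than δ, so there are fewer than 1/δ of them. Each contributes at most 1. □

**Proof of Lemma 1.5.** The factorization follows [HS, NN]. Let O be an outer function with arg O = arg F on ∂D. Then |arg O| ≤ βπ/2 in D, so O^{±1} ∈ H^s for s < 1/β.

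The function η^k|p₀|²F/O belongs to H^{1/2}. Write it as Jp², with J inner and p ∈ H¹ outer. Since |p₀|²F/O ≥ 0, we have η^{−k}Jp² = |p|², that is, η^k p̄ = Jp ∈ H¹. So p is a polynomial of degree at most k, and F = |p/p₀|²O.

Let c_p be the leading coefficient of p, and let dⱼ be the distances from ζ to its zeros. Put ω(t) = |c_p|²|O((1−t)ζ)|. The Schwarz lemma for O^{1/β}, which has positive real part, gives the bounds on ω(t′)/ω(t).

Since |O^{±1}| ≈ Re O^{±1}, the mean of |O|^{±1} on I = I(ζ,t) is at most C|O((1−t)ζ)|^{±1}. Also |p| ≤ |c_p|∏(t+dⱼ) on I, and the reverse inequality holds up to a constant on at least half of I.

The upper bound on the mean of |F| follows at once. The lower bound follows from

$$\big(\operatorname{mean}_I|p|\big)^2\le\operatorname{mean}_I\big(|p|^2|O|\big)\cdot\operatorname{mean}_I|O|^{-1}.\qquad\square$$
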